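\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mat}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Lex}{\mathsf{Lex}}
\newcommand{\rsum}{r_{\Sum}}
\newcommand{\rlex}{r_{\Lex}}
\newcommand{\rasc}{r_{\Max}^{\mathsf{asc}}}
\newcommand{\rdsc}{r_{\Max}^{\mathsf{dsc}}}
\newcommand{\eff}[1]{e_{\mathsf{#1}}}
\newcommand{\EXP}{\mathsf{EXP}\langle r,e\rangle}
\newcommand{\SHAP}{\mathsf{SHAP}\langle r,e\rangle}
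\newcommand{\SHAPLEY}{\mathsf{Shapley}\langle r,e\rangle}
\newcommand{\Sh}{\mathrm{Shapley}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\sharpP}{\ensuremath{\mathsf{\#P}}}
\newcommand{\FPP}{\ensuremath{\mathsf{FP}^{\mathsf{\#P}}}}

\title{The Importance of Parameters in Ranking Functions:\\
A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can the influence of a column on the ranking of a table be computed exactly
and efficiently? Standke, Tziavelis, Gatterbauer and Kimelfeld answered this
question for rankings by sum, minimum, maximum and lexicographic order, under
seven measures of change. Their classification covers the expected effect of
random weights, the SHAP score of a weight, and the Shapley value of a column.
We give a short, self-contained proof of all of it. One dynamic program gives
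the nontrivial tractable cases of the three problems at once, and one reduction
carries every lower bound to the Shapley value. The only complexity result that
we import is Valiant's theorem that counting the models of a positive 2-CNF
formula is \sharpP-hard.
\end{abstract}

\section{Introduction}

A \emph{ranking function} orders the rows of a table, often after multiplying
each column by a weight. To explain the resulting order, one can ask how much of
it is due to each weight, or to each column. Standke, Tziavelis, Gatterbauer and
Kimelfeld~\cite{STGK} formalized this question, building on the work of Grohe et
al.~\cite{GKLS} on query parameters, and determined its complexity. Their result
appears in Table~\ref{tab:main} and, in full, as Theorem~\ref{thm:main}. The
purpose of this paper is to prove it more simply.

\paragraph{SHAP scores and Shapley values.}
The Shapley value~\cite{Shapley} divides the utility of a team among its
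members. Here the members are columns, and a coalition is useful if it nearly
reproduces the original ranking. If the columns outside the coalition receive
random weights, we obtain the SHAP score~\cite{LL} of a weight. If they are
deleted, we obtain the Shapley value of a column.

The proof in~\cite{STGK}, the only one we know of, starts with a third quantity,
the expected effect of random weights. It develops a pairwise algorithm for each
ranking function, and extends these by intersecting lists of weight vectors,
merging competing rows, and inclusion--exclusion. It then reaches SHAP scores
through a theorem of Van den Broeck et al.~\cite{VLSS}, and Shapley values
through a theorem of Gilad et al.~\cite{GGKLS}. For the hardness of Shapley
values, it analyzes two auxiliary games with the help of a determinant
evaluation of Bacher~\cite{Bacher}.

\paragraph{Contributions.}
We replace these steps by the following arguments.
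\begin{itemize}
\item \emph{One algorithm.} All three problems ask for an expectation over a
matrix with independent columns. We read the columns in order and maintain the
distribution of a small summary. For descending $\Max$, the summary is just the
current top-$k$ list, which settles all top-$k$ effects together. Ties and
negative numbers need no separate treatment.
\item \emph{One calculation.} A single formula for the displacement of the rows
gives the lower bounds for the three top-$k$ effects, maximum displacement and
Hamming distance.
\item \emph{One reduction.} Copies of a column that enforces the original
ranking carry each lower bound to the Shapley value, regardless of the effect
function and of the reason for hardness. Ordinary polynomial interpolation
suffices for this step.
\end{itemize}

Several ingredients are borrowed. From~\cite{STGK} we keep the reduction of
Kendall's tau and position to pairs of rows, the knapsack and clause matrices,
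the comparison of two matrices that differ by a zero row, and the reversal of
the order. Tracking the coalition size in a dynamic program is classical for
voting games~\cite{MM}, and has been used for circuits~\cite{ABBM} and
automata~\cite{MBKH}. Our top-$k$ summary rests on Fagin's
observation~\cite{Fagin} that the best $k$ objects under $\Max$ can be found
from the best $k$ of each list. Recovering an expectation as a sum of SHAP
scores is standard~\cite{ABBM,VLSS}. So is adding players to obtain equations
for a Shapley value~\cite{AK,LBKS,STGK}, and general reductions from counting to
Shapley values are known for Boolean functions and queries~\cite{BFL,KOS}.

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:framework} contain the definitions and
the theorem. Section~\ref{sec:alg} proves the upper bounds.
Section~\ref{sec:hard} proves the lower bounds for expectations and SHAP scores,
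and Section~\ref{sec:shapley} carries them to Shapley values.

\begin{table}[t]
\centering
\caption{The classification of~\cite{STGK}, common to the three problems.
``Hard'' means \FPP-complete. The top-$k$ effects are membership, difference and
any-change.}
\label{tab:main}
\smallskip
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Kendall's tau, & Max.\ displacement, & \multicolumn{2}{c|}{Top-$k$ effects}\\
\cline{4-5}
Ranking & position & Hamming & fixed $k$ & given $k$\\
\hline
$\Sum$, unary & P & hard & hard & hard\\
$\Sum$, binary & hard & hard & hard & hard\\
$\Max$ asc / $\Min$ dsc & P & hard & hard & hard\\
$\Max$ dsc / $\Min$ asc & P & hard & P & hard\\
Lexicographic & P & hard & hard & hard\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matrices and permutations.}
We write $[n]=\{1,\dots,n\}$, and $\ind{P}\in\{0,1\}$ for the truth value of a
statement $P$. Throughout, $\Mat$ is a rational matrix with $n$ rows and $m$
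columns. Keeping only the columns in $C\subseteq[m]$ gives $\Mat|_C$, and
multiplying each column $h$ by $u_h$ gives $\Mat\circ\vect u$. A \emph{ranking}
is a permutation $\pi$ of $[n]$, where $\pi(i)$ is the position of row $i$.

\paragraph{Ranking functions.}
The function $\rsum$ sorts the rows by ascending sum, $\rasc$ and $\rdsc$ sort
them by ascending and descending maximum, and $\rlex$ sorts them in ascending
lexicographic order from the left. Ties go to the smaller row index. If there
are no columns, all rows tie. Negating $\Mat$ turns the remaining variants
($\Min$, descending $\Sum$, descending $\Lex$) into these four, so we do not
discuss them further.

\paragraph{Shapley value.}
For a utility function $\nu\colon 2^{[m]}\to\mathbb Q$ and a player $j\in[m]$,
let
\begin{equation}\label{eq:shapley}
\Sh(j,\nu)=\sum_{C\subseteq[m]\setminus\{j\}}
\alpha_{|C|}\,\bigl(\nu(C\cup\{j\})-\nu(C)\bigr),
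\qquad \alpha_c=\frac{c!\,(m-c-1)!}{m!}.
\end{equation}
This is the expected gain in utility when $j$ arrives, if the players arrive in
uniformly random order. The gains telescope, so the $m$ values sum to
$\nu([m])-\nu(\emptyset)$.

\paragraph{Counting problems.}
Hardness refers to polynomial-time Turing reductions, under which
\sharpP-hardness and \FPP-hardness coincide. Valiant~\cite{Valiant} proved that
it is \sharpP-hard to count the satisfying assignments of a \emph{positive
2-CNF} formula, whose clauses are disjunctions of one or two unnegated
variables.

The \emph{knapsack counting} problem asks, for nonnegative integers
$b_1,\dots,b_\ell,d$ in binary, for the number $N(d)$ of sets $S\subseteq[\ell]$
with $\sum_{h\in S}b_h\le d$. It is \sharpP-hard by the textbook encoding of a
positive 2-CNF formula. Take an item $4^i$ for each clause $i$, an item
$\sum_{i:\,x\text{ in clause }i}4^i$ for each variable $x$, and $d=2\sum_i4^i$.
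No carries occur in base~$4$, so the formula has $N(d)-N(d-1)$ satisfying
assignments.

\section{Framework and Computational Problems}\label{sec:framework}

\paragraph{Effect functions.}
Fix a ranking function $r$. An \emph{effect function} $e$ compares a ranking
$\pi$ with the base ranking $\pi_0=r(\Mat)$. Let $T$ and $T_0$ be the sets of
rows in the first $k$ positions of $\pi$ and $\pi_0$, where $1\le k\le n$. The
seven effect functions of~\cite{STGK} are as follows.
\begin{itemize}
\item Global: Kendall's tau $\eff{k\tau}$ counts the pairs of rows that $\pi$
and $\pi_0$ order differently. The maximum displacement is
$\eff{md}=\max_i|\pi(i)-\pi_0(i)|$, and the Hamming distance is
$\eff{Ham}=\sum_i\ind{\pi(i)\ne\pi_0(i)}$.
\item Top-$k$ set: the difference is $e^k_{\Delta}=|T\mathbin{\triangle}T_0|$,
and any-change is $\eff{any}^k=\ind{T\ne T_0}$.
\item Local, for a given row $i$: position is $\eff{pos}=\pi(i)-\pi_0(i)$, and
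membership is $\eff{top}^k=\ind{i\in T}-\ind{i\in T_0}$.
\end{itemize}
We call $e^k_\Delta$, $\eff{any}^k$ and $\eff{top}^k$ the \emph{top-$k$
effects}. All seven functions satisfy $e(\pi_0)=0$.

\paragraph{Computational problems.}
Let $\Pi$ be a distribution of weight vectors $\vect u\in\mathbb Q^m$ with
independent coordinates, each given by a finite list of values and rational
probabilities.
\begin{itemize}
\item $\EXP$: given $\Mat$ and $\Pi$, compute
$\E_{\vect u\sim\Pi}[e(r(\Mat\circ\vect u))]$.
\item $\SHAP$: given $\Mat$, $\Pi$, a vector $\vect w$ in the support of $\Pi$,
and a column $j$, compute $\Sh(j,\nu)$ for
$\nu(C)=-\E_{\vect u\sim\Pi}[e(r(\Mat\circ\vect u))\mid u_h=w_h
\text{ for all }h\in C]$.\footnote{One may prefer the base ranking
$r(\Mat\circ\vect w)$ here. Both conventions are covered, since our algorithms
accept any $\pi_0$ and our reductions use $\vect w=(1,\dots,1)$.}
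\item $\SHAPLEY$: given $\Mat$ and a column $j$, compute $\Sh(j,\nu)$ for
$\nu(C)=-e(r(\Mat|_C))$.
\end{itemize}
Numbers are written in binary, except that for \emph{unary} $\rsum$ the entries
and weights are integers written in unary.

\begin{theorem}[Standke et al.~\cite{STGK}]\label{thm:main}
Each of $\EXP$, $\SHAP$ and $\SHAPLEY$ has the complexity shown in
Table~\ref{tab:main}. Moreover:
\begin{enumerate}
\item For bounded $m$, the three problems are in polynomial time for all
polynomial-time $r$ and $e$.
\item For bounded $n$, they are in polynomial time for all polynomial-time $e$
if $r$ is $\rasc$, $\rdsc$, $\rlex$ or unary $\rsum$. For binary $\rsum$ and
each of the seven effects, they are hard for every fixed $n\ge2$ (with $k<n$).
\item In the hard cases of $\eff{md}$, $\eff{Ham}$ and the top-$k$ effects,
$\EXP$ and $\SHAP$ are hard already for $0/1$ matrices and the uniform
distribution on $\{0,1\}^m$.
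\end{enumerate}
\end{theorem}

\section{Exact Algorithms for All Three Problems}\label{sec:alg}

\subsection{Reading the Columns One by One}\label{sec:sweep}

We first bring the three problems into one form. Draw a uniformly random set
$C\subseteq[m]$ and, if the input includes $\Pi$, an independent vector
$\vect u\sim\Pi$. This amounts to $m$ independent \emph{choices}, one per
column, each from an explicit list. Define a random matrix $\X$ as follows.
\begin{itemize}
\item For $\EXP$, let $\X=\Mat\circ\vect u$.
\item For $\SHAP$, multiply column $h$ of $\Mat$ by $w_h$ if $h\in C$, and by
$u_h$ otherwise.
\item For $\SHAPLEY$, let $\X=\Mat|_C$.
\end{itemize}
In the last two cases, $\nu(C)=-\E[e(r(\X))\mid C]$. The coefficient of $\nu(C)$
in~\eqref{eq:shapley} is $\alpha_{|C|-1}$ if $j\in C$, and $-\alpha_{|C|}$
otherwise. Let $\gamma$ be $-2^m$ times this coefficient, or let $\gamma=1$ in
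the case of $\EXP$. Then each problem asks for
\begin{equation}\label{eq:common}
\E\bigl[\gamma\cdot e(r(\X))\bigr],
\qquad\text{where $\gamma$ depends only on $|C|$ and $\ind{j\in C}$.}
\end{equation}

For bounded $m$, we can enumerate all outcomes, which proves part~1 of
Theorem~\ref{thm:main}. In general, let $D$ be $2^m m!$ times the product of the
denominators of the input probabilities. For the seven effects, $D$
times~\eqref{eq:common} is a sum, over the outcomes, of integers computable in
polynomial time. Its positive and negative parts are \sharpP\ functions, so all
problems in Table~\ref{tab:main} belong to \FPP.

Let $\X_h$ be the part of $\X$ that comes from the first $h$ columns of $\Mat$.
A polynomial-time function $\sigma$ on matrices is a \emph{summary} if
\begin{itemize}
\item its value after appending a column can be computed in polynomial time from
its previous value and that column, and
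\item each $\sigma(\X_h)$ has only polynomially many possible values.
\end{itemize}

\begin{lemma}\label{lem:sweep}
If $g(\X)$ is computable in polynomial time from a summary $\sigma(\X)$, then
$\E[\gamma\cdot g(\X)]$ is computable in polynomial time.
\end{lemma}

\begin{proof}
For $h=0,\dots,m$, we tabulate the distribution of the state
\[
S_h=\bigl(\sigma(\X_h),\ |C\cap[h]|,\ \ind{j\in C\cap[h]}\bigr),
\]
with $j$ arbitrary in the case of $\EXP$. The state $S_0$ is constant. The state
$S_h$ is determined by $S_{h-1}$ and the $h$th choice, and these two are
independent. So for each value of $S_{h-1}$ and each choice, we add the product
of their probabilities to the entry of the resulting state. Every table has
polynomially many entries, all multiples of $1/D$ in $[0,1]$. Finally, $S_m$
determines both $\gamma$ and $g(\X)$.
\end{proof}

It remains to name the summaries. We take the maximum of an empty row to be
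$-\infty$. Any other row maximum of $\X_h$ is an entry of $\Mat$, possibly
multiplied by a listed weight. Hence a row maximum has polynomially many
possible values.

\subsection{Few Rows and Pairwise Effects}

\begin{proposition}\label{prop:few}
Let $r$ be $\rasc$, $\rdsc$, $\rlex$ or unary $\rsum$. The three problems are in
polynomial time if $n$ is bounded and $e$ is computable in polynomial time, and
also if $e\in\{\eff{k\tau},\eff{pos}\}$.
\end{proposition}

\begin{proof}
For bounded $n$, the following summaries determine $r(\X)$, so
Lemma~\ref{lem:sweep} applies.
\begin{itemize}
\item $\Max$: the vector of row maxima.
\item Unary $\Sum$: the vector of row sums, which are integers of polynomial
magnitude.
\item $\Lex$: the outcome ($<$, $=$ or $>$) of comparing each pair of rows. A
new column is consulted only for the pairs that are still equal.
\end{itemize}
For arbitrary $n$, both $\eff{k\tau}$ and $\eff{pos}$ are a constant plus a sum
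of at most $n^2$ terms of the form $\ind{\pi(i)<\pi(i')}$. Each term is
determined by the summary of rows $i$ and $i'$ alone. Apply
Lemma~\ref{lem:sweep} to each term and to the constant, and add the results.
\end{proof}

\subsection{Top-\texorpdfstring{$k$}{k} Effects}

\begin{proposition}\label{prop:topk}
For $r=\rdsc$, fixed $k$, and every top-$k$ effect, the three problems are in
polynomial time.
\end{proposition}

\begin{proof}
Let $\sigma$ list the indices and scores (row maxima) of the $k$ best rows. It
determines the effect, and it has polynomially many possible values since $k$ is
fixed. To append a column, treat the old score of every unlisted row as
$-\infty$, take the maximum with the new column in each row, and list the $k$
best rows under these provisional scores.

No provisional score exceeds the true one. So the update is correct if every row
$i$ of the true new top $k$ receives its true score. This is clear if that score
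is its entry in the new column. Otherwise, the score of $i$ has not changed. As
scores never decrease, every row that preceded $i$ still does. Thus $i$ was
already in the top $k$, and its score was listed. Hence $\sigma$ is a summary,
and Lemma~\ref{lem:sweep} applies.
\end{proof}

This proves all upper bounds of Theorem~\ref{thm:main}.

\section{Intractable Cases for Expectation and SHAP Scores}\label{sec:hard}

From now on, $r$ is one of our four ranking functions and $\Mat$ has nonnegative
integer entries. We prove hardness for the \emph{average effect}
\[
\avg(\Mat)=2^{-m}\sum_{C\subseteq[m]}e(r(\Mat|_C)).
\]
In a nonnegative matrix, deleting columns gives the same ranking as multiplying
them by zero. So if $\Pi$ is uniform on $\{0,1\}^m$, the expected effect is
$\avg(\Mat)$. If also $\vect w=(1,\dots,1)$, then the SHAP scores sum to
$\nu([m])-\nu(\emptyset)=\avg(\Mat)$. Therefore, \emph{whenever $\avg$ is hard,
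so are $\EXP$ and $\SHAP$}, on the same matrices and with this $\Pi$. Up to
padding and row order, the matrices below are those of~\cite{STGK}.

\subsection{Summation with Binary Numbers}

\begin{proposition}\label{prop:knap}
For binary $\rsum$, each of the seven effects, and all fixed $n>k\ge1$,
computing $\avg$ is \sharpP-hard. (If $e$ has no parameter $k$, take $k=1$.)
\end{proposition}

\begin{proof}
Take a knapsack instance with $\sum_hb_h>d$, as the others are trivial. Let
$\Mat$ consist, in this order, of $k-1$ zero rows, the rows
\[
\vect x=(0,\dots,0,d+1)\qquad\text{and}\qquad\vect y=(b_1,\dots,b_\ell,0),
\]
and $n-k-1$ copies of $\vect x+\vect y$. For every $C$, the first $k-1$ rows
stay first and the copies stay last. So $\rsum(\Mat|_C)$ is the identity or the
transposition $\tau$ of $k$ and $k+1$. It is $\tau$ exactly when $\ell+1\in C$
and $\sum_{h\in C\cap[\ell]}b_h\le d$. In particular, $\pi_0$ is the identity,
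and $\avg(\Mat)=e(\tau)\,N(d)/2^{\ell+1}$. With row $k$ as the row of the local
effects, $e(\tau)\neq0$ for all seven effects.
\end{proof}

\subsection{Top-\texorpdfstring{$k$}{k} Effects, Maximum Displacement and
Hamming Distance}

\begin{proposition}\label{prop:cnf}
Computing $\avg$ on $0/1$ matrices is \sharpP-hard for $\eff{md}$, $\eff{Ham}$
and the top-$k$ effects. Here $k\ge1$ is any fixed number if
$r\in\{\rsum,\rasc,\rlex\}$, and $k$ is part of the input if $r=\rdsc$.
\end{proposition}

\begin{proof}
First let $r\ne\rdsc$. Given a positive 2-CNF formula with $\ell\ge1$ clauses
and $m$ variables, let $\A$ be its $\ell\times m$ incidence matrix. Let $\Mat_z$
consist of $k-1$ \emph{leading} zero rows, the rows of $\A$, and $z$
\emph{trailing} zero rows. (Take $k=1$ for $\eff{md}$ and $\eff{Ham}$.)

View $C$ as the set of true variables, and let $s$ be the number of violated
clauses. A clause is violated exactly when its row is zero on $C$. Zero rows tie
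with each other and precede all other rows. Hence $\pi=r(\Mat_z|_C)$ lists the
leading rows, the violated clauses, the trailing rows, and the satisfied
clauses, in this order. The base ranking $\pi_0$ has the same form with no
violated clause. Put $\delta_i=r(\A|_C)(i)-r(\A)(i)$, which does not depend on
$z$ and satisfies $|\delta_i|<\ell$. The displacement $\pi-\pi_0$ then equals
\begin{equation}\label{eq:disp}
\begin{cases}
0&\text{on a leading row,}\\
\delta_i-z&\text{on clause $i$, if it is violated,}\\
s&\text{on a trailing row,}\\
\delta_i&\text{on clause $i$, if it is satisfied.}
\end{cases}
\end{equation}
We use~\eqref{eq:disp} to express $\ind{s>0}$ through effects. Averaging over
$C$ then gives the fraction of assignments that violate the formula, and hence
the number of those that satisfy it.

\emph{Top-$k$ effects.} Take $z=1$, so that $T_0$ consists of the leading rows
and the trailing row. If $s=0$, then $T=T_0$. Otherwise a clause replaces the
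trailing row. With membership measured at the trailing row, we get
\[
\eff{any}^k=\tfrac12\,e^k_\Delta=-\eff{top}^k=\ind{s>0}.
\]

\emph{Maximum displacement and Hamming distance.} Take $z\ge2\ell$. If $s=0$,
neither effect depends on $z$. If $s>0$, the violated clauses move by
$z-\delta_i>\ell$ and all other rows move by at most $\ell$, so $\eff{md}-z$
does not depend on $z$. Neither does $\eff{Ham}-z$, since all $z$ trailing rows
move and the set of moving clauses does not depend on $z$. So for both effects,
\[
e(r(\Mat_{2\ell+1}|_C))-e(r(\Mat_{2\ell}|_C))=\ind{s>0}.
\]

\emph{Descending order.} Write the rows of a matrix in reverse order and rank
them by $\rdsc$. For every $C$, this lists the rows in exactly the opposite
order to $\rasc$ on the original matrix, ties included. Thus displacements
change sign, and the new top $n-k$ is the complement of the old top $k$. With
$n-k$ in place of $k$, the effect $\eff{top}$ changes sign and the other four
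are unchanged. So hardness passes from $\rasc$ to $\rdsc$.
\end{proof}

Propositions~\ref{prop:knap} and~\ref{prop:cnf} give all lower bounds of
Theorem~\ref{thm:main} for $\EXP$ and $\SHAP$.

\section{Intractable Cases for the Shapley Value}\label{sec:shapley}

\begin{proposition}\label{prop:transfer}
For every effect function with $e(\pi_0)=0$, the value $\avg(\Mat)$ can be
computed in polynomial time with $m+1$ calls to $\SHAPLEY$. The reduction
preserves $n$ and $k$, and it works for both unary and binary numbers.
\end{proposition}

\begin{proof}
Let $K$ be one more than the sum of the entries of $\Mat$. Let $\vect v$ be the
column with entries $v_i=K\pi_0(i)$, or $v_i=K(n+1-\pi_0(i))$ if $r=\rdsc$. For
$q=0,\dots,m$, place $q+1$ copies of $\vect v$ to the left of $\Mat$, and let
$\nu_q$ be the utility function of $\SHAPLEY$ on the resulting matrix. This
matrix has polynomial size in either encoding.

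Every set of columns that contains a copy of $\vect v$ yields the ranking
$\pi_0$. Indeed, for $\Lex$, a copy comes first and has distinct entries. For
$\Max$, a copy holds the maximum of every row. For $\Sum$, the copies separate
any two rows by at least $K$, while the other columns add a number in $[0,K)$ to
each row. In particular, the base ranking is still $\pi_0$, and $\nu_q$ vanishes
on all these sets.

Consequently, adding the first copy to a set $C$ gains nothing if $C$ contains
another copy, and gains $e(r(\Mat|_C))$ if $C$ consists of columns of $\Mat$.
Let $E_t$ be the sum of $e(r(\Mat|_C))$ over the sets of $m-t$ columns of
$\Mat$. Formula~\eqref{eq:shapley} for $m+q+1$ players gives each such set the
coefficient $(m-t)!\,(q+t)!/(m+q+1)!$, so
\begin{equation}\label{eq:poly}
\frac{(m+q+1)!}{q!}\,\Sh(1,\nu_q)
=\sum_{t=0}^m (m-t)!\,E_t\cdot(q+1)(q+2)\cdots(q+t).
\end{equation}
The right-hand side is a polynomial in $q$ of degree at most $m$, so we obtain
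it by interpolation from the $m+1$ calls. Since $(q+1)\cdots(q+t)$ is monic of
degree $t$, we can read $E_m$ from the coefficient of $q^m$, subtract its term,
and continue down to $E_0$. Finally, $\avg(\Mat)=2^{-m}\sum_tE_t$.
\end{proof}

Together with Propositions~\ref{prop:knap} and~\ref{prop:cnf}, this gives all
lower bounds for $\SHAPLEY$ and completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
In the cases of Proposition~\ref{prop:cnf}, one can also keep the entries in
$\{0,1\}$, by the padding used in~\cite{STGK}. Instead of adding copies of
$\vect v$, add $q+1$ fresh variables to every clause. Then $\ind{s>0}$ vanishes
on the sets containing a fresh variable and is unchanged on the others.
So~\eqref{eq:poly} holds for a fresh variable, with $\ind{s>0}$ in place of the
effect. As~\eqref{eq:shapley} is linear in $\nu$, its left-hand side is obtained
from at most two calls on $0/1$ matrices.
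\end{remark}

\section{Conclusions}

We derived the classification of Standke et al.~\cite{STGK} from one dynamic
program, two families of matrices, and one interpolation. Two of the steps are
not tied to the seven effects. Lemma~\ref{lem:sweep} solves all three problems
for any effect that can be read from a summary, including any polynomial-time
function of the ordered top-$k$ list under descending $\Max$ with fixed $k$.
Proposition~\ref{prop:transfer} applies to any effect that vanishes on the base
ranking. For a further distance between permutations, hardness of the average
effect would therefore give hardness of all three problems.

\end{document}
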